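# Stable Sparse Deconvolution in Polynomial Time from O(nd) Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

How many generalized moments does an efficient algorithm need to locate $n$ separated particles on the unit sphere of $\mathbb R^d$? Daneshmand and Bach reach accuracy $\epsilon$ from $O(nd/\epsilon)$ moments, in time polynomial in $1/\epsilon$. Under the same assumptions, we show that $O(nd)$ Lipschitz moments suffice. This number is optimal: it has no logarithmic factor and depends on neither the accuracy nor the separation. One feature map serves all separated measures, adversarial noise is amplified by only a polynomial factor, and the running time is polylogarithmic in $1/\epsilon$. The main tool is a list decoder for random squared-ReLU moments on the line.

## 1 Introduction

**Sparse deconvolution.** Let $w_1,\dots,w_n$ be particles on the unit sphere $S_{d-1}$. For a feature map $\Phi:S_{d-1}\to\mathbb R^m$, write

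$$\mu=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad \Phi_\mu=\int\Phi\,d\mu .$$

The task is to design $\Phi$ so that $\mu$ can be computed from the moments $\Phi_\mu$. The error of an estimate $\nu$ with particles $v_1,\dots,v_n$ is

$$W(\nu,\mu)=\min_{\pi}\max_i\|v_{\pi(i)}-w_i\|,$$

where $\pi$ ranges over permutations. We call the particles, or $\mu$, *$\ell$-separated* if $\|w_i-w_j\|\ge\ell$ for $i\ne j$.

Theorem 1 of Daneshmand and Bach [5] recovers a fixed separated measure with probability $1-1/\kappa$ from $O(nd/\epsilon)$ moments. Its running time is polynomial in $n,d,\kappa,1/\ell$ and $1/\epsilon$. Since $\mu$ has $n(d-1)$ parameters, the natural target is $m=O(nd)$. Earlier work approaches it in three ways.

**Fourier moments.** Huang and Kakade [14] obtain polynomial running time and polynomial noise amplification from $O((n\log n+d)^2)$ random frequencies. Jin, Liu and Song [16] need a number of samples nearly linear in $n$, but their time is exponential in $d$. Kalavasis, Kothari, Li and Zampetakis [17] give a sparse Fourier transform that is efficient in high dimension. Guarantees for variational decoders are proved in [11, 20], without polynomial-time solvers. All these sample bounds exceed $nd$ by at least logarithmic factors.

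**Algebraic moments.** Prony's method and its relatives can reach the order $nd$. Cuyt and Lee [4] use as few as $(d+1)n$ exact samples when a chosen projection separates the particles. Fan and Li [7] use $O(d)$ projections and no separation, but require moments of precision $(\epsilon/nd)^{O(n)}$. Amir, Gortler, Avni, Ravina and Dym [2] prove that $2nd+1$ generic neural moments determine every $n$-point multiset. Their proof gives no efficient inverse.

**Discrete sketches.** After rounding the particles to an $\epsilon$-net, one can apply uniform sparse recovery [9], at a cost of order $nd\log(1/\epsilon)$ measurements. Syndromes of algebraic codes [6] are shorter. Both constructions give discontinuous features whose accuracy is fixed in advance by the net.

## 2 Main results

Our main theorem reaches the optimal order with an efficient and stable decoder.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $d\ge2$, $\ell\in(0,1]$, $\kappa\ge2$ and $K=(nd\kappa/\ell)^C$. One can sample in time $K$ a $1$-Lipschitz map $\Phi:S_{d-1}\to\mathbb R^m$, with $\|\Phi\|\le1$ and*

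$$m\le Cnd,$$

*such that the following holds with probability at least $1-1/\kappa$. For every $\ell$-separated $\mu$, every $\widehat\Phi\in\mathbb R^m$ and every $\epsilon\in(0,1/4)$, the deterministic Algorithm 3, run on $\widehat\Phi$, returns $\nu$ with*

$$W(\nu,\mu)\le\epsilon+K\|\widehat\Phi-\Phi_\mu\|\tag{1}$$

*in time $K\log^C(1/\epsilon)$.*

Compared with [5], the factor $1/\epsilon$ disappears from the number of moments, and the dependence of the time on $\epsilon$ improves exponentially. A single draw of $\Phi$ handles all measures and all accuracies. By (1), it is enough to know $O(\log(K/\epsilon))$ bits of each moment. To our knowledge, no earlier continuous feature map combines $O(nd)$ moments with a uniform, polynomially stable, polynomial-time decoder, even for $d=2$.

As in [5], the proof reduces to a problem on the line. There we need no separation.

**Theorem 2.** *Let $k\ge1$, $\xi\in(0,1/2]$ and $K=(k/\xi)^C$, where $C$ is a suitable absolute constant. One can sample in time $K$ a $K$-Lipschitz map $\psi:[0,1]\to\mathbb R^m$, with $m\le Ck$, such that the following holds with probability at least $1-\xi$. For all $0\le x_1\le\dots\le x_k\le1$ and all $b$ with $\|b-\sum_i\psi(x_i)\|\le1/K$, Algorithm 1 returns $\hat x$ with $\max_i|\hat x_i-x_i|\le\xi$ in time $K$.*

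Generic linear projections of low-dimensional sets are known to have Hölder inverses [15]. The difficulty in Theorem 2 is to compute such an inverse. The usual restricted isometry arguments would cost a logarithmic factor. We allow our random matrix to be badly conditioned, and prove that the resulting ambiguity fits in a list of polynomial size.

The order $nd$ cannot be lowered, even with discontinuous features and unlimited computation.

**Proposition 3.** *Suppose that $S_{d-1}$ contains $n$ points with pairwise distances greater than $\ell$. If a bounded $\Phi$ admits a decoder obeying (1) for some finite $K$, then $m\ge n(d-1)$.*

## 3 Background

**Conventions.** The letters $C,c$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed. Real inputs and random parameters can be read to any precision. Linear programs, nearest points and spectral decompositions are computed to inverse-polynomial accuracy, and the final iteration of Algorithm 3 to accuracy $\epsilon$ divided by a polynomial. Our tolerances have constant-factor slack that absorbs these errors, so we describe the steps as exact.

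**Gaussian tools.** Let $A$ be a matrix with $m$ rows and independent standard Gaussian entries. We use the following standard facts.

- **(G1)** If a set has standard Gaussian measure at least $1/2$, the points at distance at least $t$ from it have measure at most $e^{-t^2/2}$. The same bound holds for each one-sided deviation by $t$ of a $1$-Lipschitz function from its mean [18].
- **(G2)** For a nonempty closed set $S$ of unit vectors, $\mathbb E\min_{u\in S}\|Au\|\ge\sqrt{m-1}-\mathbb E\max_{u\in S}\langle g,u\rangle$, where $g$ is standard Gaussian [10]. If $A$ has $d$ columns, then $\mathbb E\|A\|\le\sqrt m+\sqrt d$.
- **(G3)** If $\gamma=N(0,\Sigma)$ and $S=-S$, then $\gamma(S+u)\ge e^{-u^\top\Sigma^{-1}u/2}\gamma(S)$. To see this, average the density at $u+g$ and $u-g$.
- **(G4)** We have $\mathbb E\exp(-\frac12\sum_j\|Av_j\|^2)=\det(I+\sum_jv_jv_j^\top)^{-m/2}$. For a unit vector $v$, $\mathbb P(\|Av\|\le t\sqrt m)\le(\sqrt e\,t)^m$.

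**Expanders.** For each square $D$ there is an explicit $8$-regular graph on $D$ vertices in which every set $S$ of size at most $D/2$ has at least $c|S|$ outgoing edges [13]. After $4d$ vertices are deleted, a union of remaining components of size at most $D/2$ therefore has size $O(d)$. Hence, if $D\ge Cd$, deleting any $4d$ vertices leaves a component with at least $0.999D$ vertices.

## 4 Neural moments on the line

We associate with $x\in[0,1]^k$ the output of a network with squared-ReLU activations:

$$F_x=\sum_{i=1}^k\phi_{x_i}\in L^2(0,2),\qquad\phi_z(t)=(t-z)_+^2.$$

The next lemma shows that all secants from a given network lie close to one subspace of dimension $O(k)$, whatever their lengths. This fails for the zero-one activation, where displacements of very different sizes produce nearly orthogonal secants. Omitted proofs are in the Appendix.

**Lemma 4 (Secants).** *For every $y\in[0,1]^k$ and integer $s\ge0$, there is a partition of $[0,2]$ into at most $Ck4^s$ intervals whose space $E_s$ of piecewise quadratic functions obeys*

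$$\operatorname{dist}(F_x-F_y,E_s)\le C4^{-s}\|F_x-F_y\|\quad\text{for all }x\in[0,1]^k.$$

Fix an integer $N\ge k^{20}$, larger than a suitable absolute constant. Let $\mathcal M$ be the set of all $F_x$ whose particles lie on the grid $\{0,1/N,\dots,1\}$, so that $|\mathcal M|\le N^{2k}$. Let $H$ be the span of the functions $\phi_{j/N}$.

**Corollary 5.** *There is an absolute $C_0\ge1$ such that, for each $p\in\mathcal M$, one can compute in time $N^{O(1)}$ an operator $Q_p\succeq I$ on $H$ with*

$$\operatorname{tr}Q_p^{-1}\le C_0k,\qquad\|q-p\|_p\le C_0\|q-p\|\quad(q\in\mathcal M),$$

*where $\|u\|_p^2=\langle u,Q_pu\rangle$. Moreover, the part of $\mathcal M$ in any ball can be covered by $e^{Ck}$ balls of half the radius.*

## 5 Deconvolution with linearly many moments

Let $A:H\to\mathbb R^m$ be standard Gaussian in an orthonormal basis. Set $\psi(z)=A\phi_z$ on the grid and interpolate linearly. The data $b$ are then close to $Ap^*$ for some $p^*\in\mathcal M$.

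**A tractable test.** We call $p\in\mathcal M$ *$\rho$-consistent* with $b$ if some random element $X$ of $\mathcal M$ obeys

$$\mathbb E\|X-p\|^2\le\rho^2,\qquad\|A\,\mathbb EX-b\|_\infty\le\rho .$$

**Lemma 6.** *In time $N^{O(1)}$, one can find a nearest point of $\mathcal M$ to any $v\in H$, and one can test $\rho$-consistency.*

*Proof.* Build a layered graph that chooses the multiplicities of the grid points from left to right. A node in layer $j$ records the number, sum and sum of squares of the particles in $[0,j/N]$. There are $N^{O(1)}$ nodes, and the paths ending with $k$ particles correspond to the elements of $\mathcal M$.

A node determines $F_x$ on the next grid cell, or on $[1,2]$ in the last layer. Thus $\|F_x-v\|^2$ and $AF_x$ are both sums over the edges of the path. The first task is a shortest path problem. Distributions on paths are represented by unit flows, so the second is a linear program. ∎

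**Local ambiguity.** Around any point of $\mathcal M$, only logarithmically many relevant directions are poorly measured. We can search them exhaustively. Related estimates for random sections of ellipsoids appear in [12].

**Lemma 7 (Few weak directions).** *Let $T\ge1$ and $m\ge CTk$. With probability at least $1-N^{-2}$, for every $p\in\mathcal M$ the operator*

$$B_p=Q_p+\frac{16T}{m}A^\top A$$

*has fewer than $\lceil\log N\rceil$ eigenvalues in $[0,T]$.*

**Global ambiguity.** Repeating this search at $\log N$ scales could take time $N^{\Theta(\log N)}$. The next lemma shows that testing prevents this growth. It is analogous to sequential decoding of random tree codes, in which ambiguities exist but are rare [8].

**Lemma 8 (List size).** *There is an absolute $C_1\ge1$ such that the following holds for $m\ge Ck$ and each fixed $\rho>0$, with probability at least $1-N^{-2}$. For all $p^*\in\mathcal M$ and all $b$ with $\|b-Ap^*\|\le\rho$, the points $\rho$-consistent with $b$ can be covered by $N^C$ balls of radius $C_1\rho$.*

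Put $\theta=1/(10C_1)$ and $T=(16C_0/\theta)^2$. Take $m$ to be a constant multiple of $k$ that is large enough for both lemmas.

> **Algorithm 1: List deconvolution on the line**
>
> **Require:** $b$. Set $\Delta=4k$, and let the list $\mathcal L$ contain one arbitrary point of $\mathcal M$.
>
> While $\Delta\ge4\sqrt{T/N}$, put $\rho=\theta\Delta$ and do the following.
>
> 1. For each $p\in\mathcal L$, let $u_p$ minimize $J_p(u)=\|u\|_p^2+\frac{16T}m\|A(p+u)-b\|^2$. Let $U_p$ be the span of the eigenvectors of $B_p$ with eigenvalue at most $T$. Form all points $p+u_p+u$, where $u$ ranges over a $\rho/8$-net of the ball of radius $2C_0\Delta$ in $U_p$.
> 2. Replace each point by a nearest point of $\mathcal M$, and keep those that are $\rho$-consistent.
> 3. Let $\mathcal L$ be a maximal subset of these with pairwise distances greater than $\Delta/5$. Halve $\Delta$.
>
> **Return** the sorted particles of the $p\in\mathcal L$ that minimizes $\|Ap-b\|$.

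In Appendix C we show that $\mathcal L$ has polynomial size and always contains a point within $\Delta$ of $p^*$. This yields Theorem 2.

## 6 Sparse deconvolution in dimension d

From now on, "polynomial" means $(nd\kappa/\ell)^{O(1)}$. Fix a square $D=\Theta(d)$, at least $4000d$ and large enough for Section 3 and Lemma 9. We write $a\sim a'$ for adjacency in the expander on $[D]$.

We use smooth functions $g_1,\dots,g_D$ and $h_1,\dots,h_{4nd}$ on $\mathbb R^d$, together with linear forms $\lambda_1,\dots,\lambda_D$. The smooth functions are Gaussian combinations of random Fourier features [21]. For $\mathbf w=(w_1,\dots,w_n)$, put $\Psi(\mathbf w)=\big(\sum_ih_j(w_i)\big)_{j\le4nd}$.

**Lemma 9 (Random design).** *There are polynomial $L,1/\tau,1/\alpha\ge1$ such that these functions can be sampled in polynomial time and obey the following with probability at least $1-1/(2\kappa)$.*

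*(a) The functions $g_a,h_j,\Psi$ and their first two derivatives are bounded by $L$, and $\|\lambda_a\|\le L$.*

*(b) Let $S$ be any $\ell$-separated set of at most $n$ points of $S_{d-1}$. Join $w,w'\in S$ when $|g_a(w)-g_a(w')|\le\tau$, and let $c_a(S)$ count the components. Then $\sum_a(|S|-c_a(S))\le2d|S|$.*

*(c) For all $u\in\mathbb R^d$ and $B\subseteq[D]$,*

$$\sum_{a=1}^D|\lambda_a(u)|\ge\frac D2\|u\|,\qquad\sum_{a\in B}|\lambda_a(u)|\le2\sqrt{|B|D}\,\|u\|.$$

*(d) At every $\ell$-separated $\mathbf w\in S_{d-1}^n$, the smallest singular value of $\nabla\Psi(\mathbf w)$ is at least $\alpha$.*

### 6.1 Coarse deconvolution

**The feature map.** Put $\sigma=\tau/n$ and $\beta=\sigma/(8L)$. Consider the $O(d)$ functions

$$g_a+\beta f,\qquad a\in[D],\quad f\in\{0,\lambda_a\}\cup\{g_{a'}:a'\sim a\}.\tag{2}$$

On the sphere they take values in $[-2L,2L]$. Rescale them affinely to functions $t_1,\dots,t_M$ with values in disjoint subintervals of $[0,1]$ of length $1/(2M)$. With $\psi$ from Theorem 2 for $k=nM$, define

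$$\widetilde\Phi(w)=\Big(\sum_{j=1}^M\psi(t_j(w)),\ h_1(w),\dots,h_{4nd}(w)\Big).$$

This map has $O(nd)$ coordinates and a polynomial Lipschitz constant. We obtain $\Phi$ by subtracting its value at a fixed point and dividing by a polynomial.

The first block of moments encodes the $nM$ numbers $t_j(w_i)$. Fix any inverse-polynomial $\xi\le\sigma/8$, and apply Theorem 2 with accuracy $\xi/(8LM\kappa)$. If the noise is below a suitable inverse polynomial, we learn the sorted values of each function (2) on the particles, to within $\xi$.

**Buckets.** For each $a$, cut the sorted estimates of $g_a$ at every gap greater than $\sigma$. This partitions the particles into *buckets* of known sizes. Within a bucket, $g_a$ varies by at most $\tau$. Between buckets, it differs by at least $3\sigma/4$. Three facts follow.

- By Lemma 9(b), every subset $S$ of the particles obeys
$$\sum_a\big(|S|-\#\{\text{buckets of index }a\text{ meeting }S\}\big)\le2d|S|.\tag{3}$$
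- A number within $\sigma/8$ of $g_a(w_i)$ identifies the bucket of $w_i$, through the nearest sorted estimate.
- Adding $\beta f$ preserves the order between buckets. Subtracting corresponding blocks of sorted values therefore gives the sum of each $f$ in (2) over each bucket, with error at most $\zeta:=2n\xi/\beta$.

**Gluing.** We find the particles one at a time. A bucket is *single* if exactly one of its members has not been found, and *closed* if all have been found. Linking buckets along an expander is an idea of Gilbert, Li, Porat and Strauss [9]. Our data are real numbers, so errors could compound from one particle to the next. Step 4 prevents this.

> **Algorithm 2: Coarse deconvolution**
>
> **Require:** the buckets and their estimated sums. Put $\zeta'=8n^2L\zeta$. Repeat $n$ times:
>
> 1. In each single bucket of index $a$, subtract the estimated contributions of the found particles. This estimates $\lambda_a$ and $g_{a'}$, for $a'\sim a$, at the remaining particle.
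> 2. Use these estimates to identify its buckets of indices $a'\sim a$, and link to those that are single.
> 3. Take a component with at least $0.999D$ buckets. Find $v\in\mathbb R^d$ matching their estimates of $\lambda_a$ to within $\zeta'$. Mark this particle as found, and assign its buckets using $g_1(v),\dots,g_D(v)$.
> 4. Recompute the estimates of all found particles by linear programming, so that they match the estimated sum of $\lambda_a$ on every closed bucket of every index $a$ to within $\zeta$.

**Lemma 10.** *Assume Lemma 9(a)–(c) and $5L\zeta'\le\sigma/8$. Then Algorithm 2 runs in polynomial time, and after relabeling its output obeys $\sum_i\|v_i-w_i\|\le7n\zeta$.*

### 6.2 Refinement

The last stage is a preconditioned moment matching iteration on the particles.

> **Algorithm 3: Sparse deconvolution**
>
> **Require:** $\widehat\Phi$ and $\epsilon$.
>
> 1. Undo the normalization to obtain estimates $b$ of $\sum_{i,j}\psi(t_j(w_i))$ and $b'$ of $\Psi(\mathbf w)$.
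> 2. Run Algorithms 1 and 2 to get $\mathbf v_0$. Let $J^+$ be the pseudoinverse of $J=\nabla\Psi(\mathbf v_0)$.
> 3. Iterate $\mathbf v_{t+1}=\mathbf v_t-J^+(\Psi(\mathbf v_t)-b')$ for $\lceil\log_2(4/\epsilon)\rceil$ steps.
>
> **Return** the particles, normalized to unit length. If a step fails or the time bound is exceeded, return arbitrary unit vectors.

*Proof of Theorem 1.* Put $r_0=\alpha/(10L)$. Choose an inverse-polynomial $\xi$ so small that Lemma 10 applies and $7n\zeta\le r_0$. The events of Theorem 2 and Lemma 9 do not depend on $\mu$, and they hold together with probability at least $1-1/\kappa$.

Suppose first that $\|\widehat\Phi-\Phi_\mu\|$ is below an inverse-polynomial threshold, chosen so that Theorem 2 applies and $\eta:=\|b'-\Psi(\mathbf w)\|\le\alpha r_0/4$. Then $\|\mathbf v_0-\mathbf w\|\le r_0$. By Lemma 9(a) and (d), $J$ is injective and $\|J^+\|\le1/(0.9\alpha)$. For $\|\mathbf v-\mathbf w\|\le r_0$,

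$$\|\Psi(\mathbf v)-\Psi(\mathbf w)-J(\mathbf v-\mathbf w)\|\le2Lr_0\|\mathbf v-\mathbf w\|=0.2\,\alpha\|\mathbf v-\mathbf w\|.$$

Hence

$$\|\mathbf v_{t+1}-\mathbf w\|\le\tfrac12\|\mathbf v_t-\mathbf w\|+2\eta/\alpha,$$

and the iterates stay within $r_0$ of $\mathbf w$. The final error is at most $\epsilon/4+4\eta/\alpha$, and normalization at most doubles it. This proves (1) below the threshold. Above it, (1) holds for a large enough $K$ because $W\le2$. Only the last iteration depends on $\epsilon$, which gives the time bound. ∎

## 7 Discussion

**Running time.** We have not optimized the exponent $C$, and we claim no improvement over [5] in the powers of $n$, $d$ and $1/\ell$. The methods of [7, 14] are faster in these parameters and allow unequal weights, at the price of higher precision or more moments.

**Beyond equal weights and separation.** Both hypotheses are those of [5]. Lemma 4 uses the fact that a displaced particle carries a full unit of mass. Separation is used only in Section 6. We do not know whether either hypothesis can be removed from Theorem 1 while keeping $O(nd)$ moments and inverse-polynomial noise tolerance.

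# Appendix

## A The necessary number of moments

*Proof of Proposition 3.* Let $\mu,\mu'$ be separated. Run the decoder on $\Phi_{\mu'}$, apply (1) to both measures, and let $\epsilon\to0$. This gives $W(\mu,\mu')\le K\|\Phi_\mu-\Phi_{\mu'}\|$.

Now move the given $n$ points within small fixed caps. As $t\to0$, this produces $\Omega(t^{-n(d-1)})$ separated measures at pairwise distance at least $t$. Their moment vectors are $t/K$ apart in a bounded subset of $\mathbb R^m$, so there are $O(t^{-m})$ of them. Thus $m\ge n(d-1)$. ∎

## B Analysis of the neural moments

*Proof of Lemma 4.* View $G=F_x-F_y$ as a function on $\mathbb R$, and write $\|G\|_J$ for its norm in $L^2(J)$. It vanishes on $(-\infty,0]$ and is a polynomial of degree at most two on $[1,\infty)$. Hence $\|G\|_{[-4,5]}\le C\|G\|$.

If $\chi$ is a compactly supported $C^1$ function whose third derivative is a finite measure, integration by parts gives

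$$\sum_i\chi(x_i)-\sum_i\chi(y_i)=-\frac12\int G\chi'''.\tag{4}$$

For an interval $J$, define $V(J)=\min_t\sum_{y_i\in J}(y_i-t)^2$.

**Step 1: the partition.** For each distinct value $a$ among the $y_i$, let $h$ be half the distance to the next larger value, or $h=2$ if there is none. Put

$$r_j=2^{-j}h,\qquad I_j=(a+r_j/2,\ a+r_j]\qquad(j\ge0).$$

No $y_i$ lies in $(a,a+2r_j)$. Make the mirror construction to the left of each $a$. Together these intervals cover $[0,2]$ without overlap, up to finitely many points. We treat the intervals on the right. The others are handled by reflection, which preserves (4) up to sign.

Call $(a,j)$ *quiet* if $V([a-2r_j,a])\le r_j^2/200$. Two points at distance $t$ force $V\ge t^2/2$. For a quiet pair, all the $y_i$ in $[a-2r_j,a]$ therefore lie in $[a-r_j/10,a]$.

For fixed $a$, a *run* is a maximal sequence of consecutive quiet indices, possibly infinite. By the previous observation, the particles in $[a-2r_j,a]$ are the same throughout a run. We call them its *cluster*. If the run starts at $j_0$, its *tail* is the union of its intervals $I_j$ with $j\ge j_0+4s+3$.

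Each nonempty tail is one cell of the partition. Every other $I_j$ is cut into $2^s$ equal cells.

**Step 2: counting the cells.** Consider the dyadic subintervals $I$ of an interval containing $[0,1]$. If the halves $I',I''$ of $I$ contain $k',k''$ particles of $y$, then

$$V(I)\le V(I')+V(I'')+\min(k',k'')|I|^2.$$

So $v(I)=\sqrt{V(I)}/|I|$ obeys

$$v(I)\le\frac{v(I')+v(I'')}2+\sqrt{\min(k',k'')}.$$

The last term is at most $2(\sqrt{k'}+\sqrt{k''}-\sqrt{k'+k''})$, whose sum over $I$ telescopes to at most $2k$. Only finitely many $v(I)$ are nonzero. Summing gives

$$\sum_Iv(I)\le4k.\tag{5}$$

Take the root interval $[-\omega,32-\omega)$, with $\omega$ uniform in $[8,16]$. For a pair $(a,j)$ that is not quiet, consider the dyadic intervals with length in $[4r_j,8r_j)$. With probability at least $1/2$, one of them contains $[a-2r_j,a]$, and it then has $v(I)\ge c$. A given $I$ arises from at most four pairs, since each such $a$ is followed by an empty interval longer than $|I|/4$.

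Taking expectations in (5) shows that $O(k)$ pairs are not quiet. There are therefore $O(k)$ runs, and at most $Ck(s+1)2^s\le Ck4^s$ cells.

**Step 3: the intervals that were cut.** Write $r=r_j$, and let $I_j^+=(a+r/4,a+3r/2)$. This interval contains no $y_i$. Apply (4) to a nonnegative bump supported in $I_j^+$, equal to one on $I_j$, with $|\chi'''|\le Cr^{-3}$. It follows that $I_j$ contains at most $Cr^{-5/2}\|G\|_{I_j^+}$ particles of $x$.

On each cell of $I_j$, the function $G$ differs from a quadratic by at most this number times $(r2^{-s})^2$. The squared approximation error on $I_j$ is thus at most $C16^{-s}\|G\|^2_{I_j^+}$. The intervals $I_j^+$ have bounded overlap, so these errors sum to at most $C16^{-s}\|G\|^2$.

**Step 4: the tails.** Let $P$ be the tail of a run starting at $j_0$, and put $r=r_{j_0}$. Then $P\subseteq(a,a+r/8]$ and $|P|\le16^{-s}r$. If $P$ contains no $x_i$, then $G$ is quadratic on $P$ and there is no error.

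Otherwise some particle $z$ of $x$ lies in an interval $I_j\subseteq P$. Let $\bar y\le a$ be the mean of the cluster, and let $V$ be its sum of squared deviations. Since $(a,j)$ is quiet,

$$(z-\bar y)^2\ge r_j^2/4\ge2V.$$

Take a smooth cutoff $0\le\vartheta\le1$ that equals one for $|t-a|\le r/4$, vanishes for $|t-a|\ge r/2$, and obeys $|\vartheta^{(i)}|\le Cr^{-i}$ for $i\le3$. Put

$$\mathcal A=\{t:r/4\le|t-a|\le r/2\},\qquad B=r^{-1/2}\|G\|_{\mathcal A},\qquad\chi(u)=(u-\bar y)^2\vartheta(u).$$

The derivative $\chi'''$ is supported in $\mathcal A$ and bounded by $C/r$. Also $\sum_i\chi(y_i)=V$, while $\sum_i\chi(x_i)\ge\chi(z)\ge2V$. By (4), these two sums differ by at most $CB$. Hence both are at most $CB$.

For $t\in P$, let $\chi_t(u)=(u-t)_+^2\vartheta(u)$. Then $0\le\chi_t\le\chi$. The derivative $\chi_t'''$ equals $2\delta_t$ plus a function supported in $\mathcal A$ and bounded by $C/r$. Applying (4) again gives $|G(t)|\le CB$. Therefore

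$$\|G\|_P^2\le C16^{-s}\|G\|_{\mathcal A}^2,$$

and we may approximate $G$ by zero on $P$.

Finally, the sets $\mathcal A$ have bounded overlap. A point $t\in\mathcal A$ is at distance between $r/7$ and $r/2$ from the nearest $y_i$, so $t$ determines $r$ up to a factor of four. The possible centers $a$ lie within $r/2$ of $t$, and each is followed by an empty interval of length $2r$. Thus only $O(1)$ pairs $(a,j_0)$ are possible. Summing over the tails completes the proof. ∎

*Proof of Corollary 5.* For $p=F_y$, let $S$ be the least integer with $8^S\ge N+1$. Define

$$\|u\|_p^2=\|u\|^2+\sum_{s=0}^S8^s\operatorname{dist}(u,E_s)^2\qquad(u\in H).$$

This form is computable in polynomial time, since $(a,j)$ is quiet once $2r_j<1/N$. Lemma 4 gives $\|q-p\|_p\le C\|q-p\|$.

Every subspace of dimension greater than $\dim E_s$ contains a nonzero vector orthogonal to $E_s$. So $Q_p$ has at most $Ck4^s$ eigenvalues below $8^s$, for $s\le S$. Hence

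$$\operatorname{tr}Q_p^{-1}\le1+\sum_{s=1}^SCk4^s8^{1-s}\le Ck.$$

The trace bound shows that only $O(k)$ eigenvalues lie below $(16C_0)^2$. If a ball of radius $h$ contains $p\in\mathcal M$, its intersection with $\mathcal M$ is therefore within $h/8$ of an affine space of dimension $O(k)$. A volume bound in that space gives the covering. ∎

## C Deconvolution with linearly many moments

*Proof of Lemma 7.* Fix $p$, and let $S=\{u:\|u\|=1,\ \|u\|_p^2\le T\}$. If $S$ is empty, there is nothing to prove. Otherwise

$$\mathbb E\max_{u\in S}\langle g,u\rangle\le\sqrt{T\operatorname{tr}Q_p^{-1}}\le\sqrt{TC_0k}.$$

By (G1) and (G2), the set $\mathcal G$ of matrices $A'$ with $\min_{u\in S}\|A'u\|\ge\frac34\sqrt m$ has measure at least $1/2$.

Suppose that $B_p$ has $r=\lceil\log N\rceil$ orthonormal eigenvectors $u_j$ with eigenvalues at most $T$. They lie in $S$ and obey $\|Au_j\|\le\sqrt m/4$. Thus every $A'\in\mathcal G$ satisfies

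$$\|A-A'\|_F^2\ge\sum_{j=1}^r\|(A-A')u_j\|^2\ge rm/4.$$

By (G1), this has probability at most $e^{-rm/8}\le N^{-m/8}$. A union bound over at most $N^{2k}$ points $p$ finishes the proof. ∎

*Proof of Lemma 8.* We use a Gaussian version of random rounding [19], followed by the determinant potential familiar from linear bandits [1].

Rescale $\mathcal M$ and $b$ so that $\rho=1$. The properties in Corollary 5 are unaffected. Let $R\ge1$ be the power of two with $R^k\le N<(2R)^k$. Fix a maximal set $\mathcal N\subseteq\mathcal M$ with pairwise distances greater than one. By Corollary 5, a ball of radius $h\ge2$ contains at most $h^{Ck}$ points of $\mathcal N$.

**Step 1: rounding to a set independent of $A$.** For $q\in\mathcal N$, put $Y_q=\|AQ_q^{-1/2}\|_F^2$. The eigenvalues $s_i$ of $Q_q^{-1}$ lie in $(0,1]$, so

$$\mathbb Ee^{Y_q/4}=\prod_i(1-s_i/2)^{-m/2}\le e^{C_0mk/2}.$$

Since $\log N\le kR$, we get $\mathbb P(Y_q>4C_0mkR^2)\le e^{-mkR^2/2}\le N^{-m/2}$. Outside an event of probability $N^{2k-m/2}$, we may assume $Y_q\le4C_0mkR^2$ for all $q$.

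Let $\gamma_q=N(0,Q_q^{-1}/k)$. By Markov's inequality, the symmetric set

$$\{g:\|g\|\le2\sqrt{C_0},\ \|Ag\|\le4R\sqrt{C_0m}\}$$

has $\gamma_q$-measure at least $1/2$.

Suppose that $p$ is consistent with $b$, with witness $X$. Take $q\in\mathcal N$ within distance one of $p$, and put $v=\mathbb EX$. By convexity and Corollary 5,

$$\|v-q\|_q\le C_0\,\mathbb E\|X-q\|\le2C_0,\qquad\|A(v-p^*)\|\le2\sqrt m.$$

Shift the symmetric set by $v-q$ and apply (G3). With probability at least $e^{-3C_0^2k}$, the point $z=q+g$, where $g\sim\gamma_q$, obeys

$$\|z-q\|\le6C_0,\qquad\|A(z-p^*)\|\le6C_0R\sqrt m.\tag{6}$$

Condition (6) does not involve $p$ or $b$.

For each $q$, draw $\lceil7k\,e^{3C_0^2k}\log N\rceil\le(2R)^{Ck}$ such points, independently of $A$. Keep those within $6C_0$ of their center $q$, and call the resulting set $\mathcal Z$. Condition on $A$ and take a union bound over the pairs $(q,p^*)$. Except with probability $N^{4k-7k}$, every pair that arises above has a point of $\mathcal Z$ obeying (6).

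**Step 2: counting short vectors.** Now fix $\mathcal Z$ and $p^*$, and let $A$ be random. Put $\mathcal V=(\mathcal Z-p^*)/(6C_0R)$. For an absolute $C_2$, every ball of radius $h\ge2R$ contains at most $h^{C_2k}$ points of $\mathcal V$. Call $v\in\mathcal V$ *short* if $\|Av\|\le\sqrt m$.

For a sequence $v_1,\dots,v_r\in\mathcal V$, define

$$M_i=I+\sum_{j\le i}v_jv_j^\top,\qquad h_i^2=v_i^\top M_{i-1}^{-1}v_i .$$

Then $\det M_r=\prod_i(1+h_i^2)$. Call the sequence *admissible* if all $h_i\ge100R$. For such a sequence and any $h>0$,

$$\{v:v^\top M_r^{-1}v\le h^2\}\ \text{ is covered by at most }\det M_r\text{ balls of radius }2h.\tag{7}$$

Indeed, a volume comparison covers its projection on the span of the $v_j$ by $3^r\sqrt{\det M_r}\le\det M_r$ balls of radius $h$. The orthogonal component has norm at most $h$.

Say that an admissible sequence *overflows* if $\det M_{r-1}\le N<\det M_r$. By (G4), the probability that all members of a given overflowing sequence are short is at most

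$$e^{rm/2}(\det M_r)^{-m/2}\le N^{-m/4}\prod_{i=1}^r(e/h_i)^{m/2}.$$

Fix an admissible prefix with $\det M_{i-1}\le N$. By (7), at most $N(4h)^{C_2k}$ choices of $v_i$ have $h_i\in[h,2h)$, for $h\ge100R$. Such $h$ obey $N\le h^k$, $4h\le h^2$ and $e/h\le h^{-1/2}$. Summing over admissible choices of $v_i$ gives

$$\sum_{v_i}(e/h_i)^{m/2}\le\sum_{j\ge0}(100R\,2^j)^{k+2C_2k-m/4}\le\frac12$$

when $m\ge Ck$. Summing over sequences of all lengths, the probability of an overflowing sequence of short vectors is at most $N^{-m/4}$. A union bound over $p^*$ gives $N^{2k-m/4}$.

**Step 3: the covering.** Assume that there is no such sequence. Extend an admissible sequence of short vectors for as long as possible. It stops with $\det M_r\le N$, and then every short $v$ obeys $v^\top M_r^{-1}v<(100R)^2$. By (7), the short vectors lie in at most $N$ balls of radius $200R$.

By (6), the consistent points therefore lie in at most $N$ balls of radius $C_1R^2$, where $C_1=1207C_0$. Apply the covering property of Corollary 5 exactly $2\log_2R$ times. This reduces the radius to $C_1$ and multiplies the number of balls by at most $R^{Ck}\le N^C$.

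The three failure probabilities sum to at most $N^{-2}$. The conclusion involves only $A$, so the auxiliary set $\mathcal Z$ can be forgotten. ∎

*Proof of Theorem 2.* Take $N=\lceil C(k/\xi)^{20}\rceil$. By (G1), (G4) and a union bound over $N^{4k}$ pairs, with probability at least $1-N^{-2}$ we have

$$N^{-1/10}\|p-q\|\le\frac{\|A(p-q)\|}{\sqrt m}\le N^{1/10}\|p-q\|\qquad(p,q\in\mathcal M).\tag{8}$$

The algorithm uses at most $\log_2N$ radii $\rho$, all fixed in advance. We assume (8), the event of Lemma 7, and the event of Lemma 8 at each of these radii. The total failure probability is at most $\xi$.

**Rounding.** We have $\|\phi_z-\phi_{z'}\|\le4|z-z'|$. So $\mathcal M$ has diameter at most $4k$, and (8) shows that $\psi$ is $4\sqrt mN^{1/10}$-Lipschitz. Round $x$ to the grid to obtain $p^*$. If the input noise is at most $N^{-1/2}/2$, then

$$\|b-Ap^*\|\le\tfrac12N^{-1/2}+4k\sqrt m\,N^{-9/10}\le N^{-1/2}.$$

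**The invariant.** Suppose that some $p\in\mathcal L$ is within $\Delta$ of $p^*$, as is true initially. Put $u^*=p^*-p$. Since $J_p$ is a nonnegative quadratic with minimizer $u_p$,

$$\langle u^*-u_p,B_p(u^*-u_p)\rangle\le J_p(u^*)\le C_0^2\Delta^2+16T/N\le(2C_0\Delta)^2.$$

As $B_p\succeq I$, the component of $u^*-u_p$ in $U_p$ has norm at most $2C_0\Delta$. The orthogonal component has norm at most $2C_0\Delta/\sqrt T=\rho/8$.

Step 1 therefore produces a point within $\rho/4$ of $p^*$, whose nearest point in $\mathcal M$ is within $\rho/2$ of $p^*$. That point passes the test with $X=p^*$, because $N^{-1/2}\le\rho/2$. After Step 3, the list contains a point within $\Delta/5+\rho/2\le\Delta/2$ of $p^*$.

**Running time.** Since $\Delta/5=2C_1\rho$, Lemma 8 bounds each list by $N^C$. By Lemma 7, $r=\dim U_p\le\log N$. For $r\ge1$, take as the net the points of $\frac{\rho}{8\sqrt r}\mathbb Z^r$ in the ball. Rounding toward zero shows that it is a $\rho/8$-net. Its integer coordinate vectors have $\ell_1$-norm $O(r)$, so they can be listed in time $e^{O(r)}=N^{O(1)}$. Corollary 5 and Lemma 6 cover the remaining steps.

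**Accuracy.** At termination, $\Delta\le CN^{-1/2}$. By the invariant and the upper bound in (8), the output $\hat p$ obeys $\|A(\hat p-p^*)\|\le C\sqrt mN^{-2/5}$. The lower bound in (8) then gives $\|\hat p-p^*\|\le CN^{-3/10}$.

Suppose that the sorted particles of $\hat p$ and $p^*$ differ by $h$ at some index. Between these two particles, $(\hat p-p^*)''$ has constant sign and absolute value at least two. Integrating against a bump on that interval gives $\|\hat p-p^*\|\ge ch^{5/2}$. Hence

$$\max_i|\hat x_i-x_i|\le CN^{-3/25}+1/N\le\xi.\qquad∎$$

## D Sparse deconvolution in dimension d

*Proof of Lemma 9.* We use five events, each with failure probability at most $1/(10\kappa)$.

**The kernel.** Put $\Omega=60nd^{3/2}/\ell$. Draw $\omega_1,\dots,\omega_q$ uniformly from $[-\Omega,\Omega]^d$, and set

$$\mathbf e(w)=q^{-1/2}\big(\cos\langle\omega_j,w\rangle,\ \sin\langle\omega_j,w\rangle\big)_{j\le q}.$$

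Let $f(\omega)$ be either $1$ or a product of two coordinates of $\omega/\Omega$, possibly equal. For $\|z\|\ge\ell$, integration by parts in the largest coordinate of $z$ gives

$$|\mathbb Ef(\omega)\cos\langle\omega,z\rangle|\le\frac{3\sqrt d}{\Omega\ell}=\frac1{20nd}.$$

The integrands are bounded by one and are $\Omega\sqrt d$-Lipschitz in $z$. Apply Hoeffding's inequality on a net of $\{\|z\|\le2\}$. For a polynomial $q$, with the required probability, all their empirical means are uniformly within $1/(20nd)$ of their expectations.

Consider any separated set of at most $n$ points. The Gram matrix of the vectors $\mathbf e(w_i)$ is entrywise within $1/(10nd)$ of $I$. The Gram matrix of the vectors $\Omega^{-1}\partial_j\mathbf e(w_i)$ is equally close to $I/3$. By Gershgorin's theorem,

$$\Big\|\sum_ic_i\mathbf e(w_i)\Big\|^2\ge\frac12\sum_ic_i^2,\qquad\Big\|\sum_i\nabla\mathbf e(w_i)u_i\Big\|^2\ge\sum_i\|u_i\|^2.\tag{9}$$

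Fix such frequencies. Let the $g_a$ and $h_j$ be independent copies of $\langle Z,\mathbf e(\cdot)\rangle$, where $Z$ is standard Gaussian.

**Part (a).** By Markov's inequality, all the coefficient vectors $Z$ have polynomial norm. This gives a polynomial bound $L$, which we take to be at least $2\sqrt D$. The bound on $\lambda_a$ follows from (c). The net arguments below bound the probability that (a) holds and the stated property fails.

**Part (b).** Suppose that the inequality fails for a set of size $s$. Taking spanning forests, we find $t=2sd$ triples $(a,i,j)$ with $|g_a(w_i)-g_a(w_j)|\le\tau$, which form a forest for each $a$.

The separated $s$-tuples have a net of at most $(3L/\tau)^{sd}$ separated tuples, with accuracy $\tau/L$ in each particle. At a nearby net point, the same $t$ differences are at most $3\tau$.

Fix the net point and the triples. By (9), the differences form a Gaussian vector with covariance at least $\frac12EE^\top$, where $E$ is the oriented incidence matrix of the disjoint union of the forests. This integer matrix has independent rows, so $\det EE^\top\ge1$. The Gaussian density is therefore at most one. The union bound is

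$$(3L/\tau)^{sd}(Dn^2)^t(6\tau)^t=(108LD^2n^4\tau)^{sd}.$$

Its sum over $s\ge1$ is small enough for an inverse-polynomial $\tau$.

**Part (c).** Give the $\lambda_a$ standard Gaussian coefficients. Take a $1/100$-net of the sphere with at most $201^d$ points. By (G1) and (G2), for $D\ge Cd$ the following hold with probability at least $1-e^{-d}$: the coefficient matrix has norm at most $2\sqrt D$, and $\sum_a|\lambda_a(u)|\ge0.6D$ on the net. Cauchy–Schwarz then gives the upper bound in (c), and approximation by the net gives the lower bound.

If $e^{-d}>1/(10\kappa)$, the net has polynomial size. In that case we check the two conditions and resample up to $O(\log\kappa)$ times.

**Part (d).** Fix a separated $\mathbf w$ and a unit vector $\mathbf u\in\mathbb R^{nd}$. By (9), the coordinates of $\nabla\Psi(\mathbf w)\mathbf u$ are independent Gaussians of variance at least one. Its norm is thus at most $3\alpha$ with probability at most $(3\alpha)^{4nd}$.

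Take $\alpha/L$-nets of the separated tuples and of the unit vectors. They give at most $(3\sqrt nL/\alpha)^{2nd}$ pairs, and passing to the nets changes the norm by at most $2\alpha$. So (d) fails with probability at most $(27\sqrt nL\alpha)^{2nd}$, which is small enough for an inverse-polynomial $\alpha$. ∎

*Proof of Lemma 10.* We maintain three properties of the set $S$ of found particles:

- The buckets of all its members are known.
- Each member lies in a closed bucket for at least $0.999D$ indices.
- The estimates obey $\sum_{i\in S}\|v_i-w_i\|\le7n\zeta$.

They hold for $S=\emptyset$. The first property and the bucket sizes tell us which buckets are single or closed.

**Finding a particle.** Let $U\ne\emptyset$ be the set of remaining particles. A bucket with $j\ge2$ members of $U$ contributes $j-1\ge j/2$ to (3). Hence at most $4d|U|$ pairs $(i,a)$, with $i\in U$, correspond to buckets that are not single. Some member of $U$ therefore lies in a single bucket for all but at most $4d$ indices.

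The errors in Step 1 are at most $\zeta+7nL\zeta\le\zeta'\le\sigma/8$. So all links are correct, and all buckets in a component have the same remaining particle. The expander property of Section 3 supplies a component with at least $0.999D$ buckets.

Its particle $w$ is feasible in Step 3. For any solution $v$, Lemma 9(c) gives

$$\frac D2\|v-w\|\le2D\zeta'+2\sqrt{0.001}\,D\|v-w\|,$$

so $\|v-w\|\le5\zeta'$. Since $5L\zeta'\le\sigma/8$, all buckets of $w$ are assigned correctly. The buckets of the component become closed. This proves the first two properties for the enlarged set $S$.

**Restoring the accuracy.** We adapt the ordering argument of [3] to vector coefficients. The true particles are feasible in Step 4. For any solution, the errors $u_i=v_i-w_i$ therefore obey

$$\Big|\sum_{i\in\mathcal B}\lambda_a(u_i)\Big|\le2\zeta\tag{10}$$

on every closed bucket $\mathcal B$ of index $a$.

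Order $S$ by decreasing $\|u_i\|$. Let $B_i$ be the set of indices at which $i$ shares its bucket with an earlier member of $S$. Let $O_i$ be the set of indices at which its bucket is not closed, so that $|O_i|\le D/1000$.

Applying (3) to the first $j$ members gives $\sum_{i\le j}|B_i|\le2dj$. Summation by parts yields

$$\sum_i|B_i|\,\|u_i\|\le2d\sum_i\|u_i\|.\tag{11}$$

In each closed bucket, (10) bounds the term of the earliest member by $2\zeta$ plus the terms of the others. There are at most $nD$ buckets, so

$$\sum_{i,a}|\lambda_a(u_i)|\le2nD\zeta+2\sum_i\sum_{a\in B_i}|\lambda_a(u_i)|+\sum_i\sum_{a\in O_i}|\lambda_a(u_i)|.$$

Now use Lemma 9(c), the inequality $4\sqrt{|B_i|D}\le D/50+200|B_i|$, and (11). We obtain

$$\frac D2\sum_i\|u_i\|\le2nD\zeta+\Big(\frac D{50}+400d+0.064D\Big)\sum_i\|u_i\|.$$

Since $D\ge4000d$, this gives $\sum_i\|u_i\|\le7n\zeta$ and completes the induction. Each of the $n$ rounds consists of a graph search and two linear programs of polynomial size. ∎
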